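# STABLE UNIQUENESS, HÖLDER TILT STABILITY, AND HÖLDER WEAK SHARP MINIMA OF CONVEX POLYNOMIAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a program on $\mathbb R^n$ whose objective and inequality constraints are convex polynomials of degree at most $d$, where $d\ge2$. At a unique minimizer the order of growth can be as large as $d^n$. We prove that if the minimizer remains unique under all small tilts, then it is a stable $d$-order sharp minimizer and a tilt-stable $\frac1{d-1}$-order minimizer. These orders depend on neither the dimension nor the number of constraints, and no constraint qualification is needed. The conclusion extends to weakly convex polynomial objectives, and to arbitrary polynomial programs that have only equality constraints. In particular, for a quadratic objective and convex quadratic constraints, Lipschitz tilt stability is equivalent to uniqueness under small tilts. For convex polynomial programs with a nonempty bounded solution set $S$, we also prove weak sharp growth of order $d^\nu$, where $\nu$ counts the integers from $\dim S$ to $n-1$ that occur as dimensions of solution sets under arbitrarily small tilts. For even $d$ all these orders are optimal. For second-order cone programs no dimension-free order exists.

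**Key words.** tilt stability, Hölder stable minimizer, weak sharp minimizer, convex polynomial, error bound

**AMS subject classifications.** 90C31, 49K40, 90C23, 49J52

## 1. Introduction.

Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous, and let $f_v:=f-\langle v,\cdot\rangle$ be its tilt by $v\in\mathbb R^n$. We write $B(x,r)$ and $B[x,r]$ for open and closed Euclidean balls, and $\iota_C$ for the indicator function of a set $C$. A point $\bar x\in\operatorname{dom}f$ is a *$q$-order sharp minimizer* if $\kappa\|x-\bar x\|^q\le f(x)-f(\bar x)$ near $\bar x$ for some $\kappa>0$. Zheng and Ng [20] introduced the following Hölder versions of uniform quadratic growth and of the tilt stability of Poliquin and Rockafellar [14].

**Definition 1.1.** *Let $\bar x\in\operatorname{dom}f$, $q\ge1$, and $p>0$.*

(i) *$\bar x$ is a stable $q$-order sharp minimizer of $f$ if there are $\delta,r,\kappa>0$ and points $x_v\in B(\bar x,r)$, $v\in B(0,\delta)$, such that $x_0=\bar x$ and*
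$$\kappa\|x-x_v\|^q\le f_v(x)-f_v(x_v)\quad\forall x\in B(\bar x,r),\ v\in B(0,\delta).\tag{1.1}$$

(ii) *$\bar x$ is a tilt-stable $p$-order minimizer of $f$ if there are $\delta,r,L>0$ and minimizers $M(v)$ of $f_v$ over $B[\bar x,r]$, $v\in B(0,\delta)$, such that $M(0)=\bar x$ and*
$$\|M(v)-M(w)\|\le L\|v-w\|^p\quad\forall v,w\in B(0,\delta).$$

The next result is proved in [20, Theorems 5.3 and 5.5], in any Banach space. See [6] for $p=1$ and [21] for general moduli.

**THEOREM I.** *A point $\bar x$ is a tilt-stable $p$-order minimizer of $f$ if and only if it is a stable $\frac{1+p}p$-order sharp minimizer. If $f$ is convex and $\bar x$ minimizes $f$, these properties are equivalent to $p$-order strong metric regularity of $\partial f$ at $\bar x$ for $0$.*

Theorem I does not tell us which order a given problem has. For $p=1$ there are second-order tests [9, 14], and [20] points out the lack of a counterpart for other orders. The Hölder derivative tests of [10] concern growth at a single point.

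For polynomial data one can turn to Łojasiewicz-type inequalities, but the resulting general bounds are exponential in the dimension [2, 11, 12]. This is unavoidable even for convex problems with a unique solution. For even $d$, the program
$$\text{minimize }x_n^d\quad\text{subject to}\quad x_i^d\le x_{i+1}\quad(1\le i<n)\tag{1.2}$$
has the unique solution $0$, and its objective equals $s^{d^n}$ at the feasible point $(s,s^d,\dots,s^{d^{n-1}})$. We show that the following purely qualitative property excludes such behavior.

**Definition 1.2.** *A point $\bar x\in\operatorname{dom}f$ is a stably unique minimizer of $f$ if there are $r,\delta>0$ such that $f_v$ has exactly one minimizer $M(v)$ over $B[\bar x,r]$ for each $v\in B(0,\delta)$, and $M(0)=\bar x$.*

Our main result, Theorem 4.2, states that
$$\text{stable uniqueness}\iff\text{stable growth of order }d\iff\text{tilt stability of order }\tfrac1{d-1}\tag{1.3}$$
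for two classes of programs with polynomial data of degree at most $d$, $d\ge2$. In the first class, the constraints are any finite logical combination of sign conditions on convex polynomials, and the objective is a weakly convex polynomial or a maximum of convex polynomials. In the second, the polynomials are arbitrary but all constraints are equations. Neither case requires a constraint qualification or prox-regularity.

The proof rests on a fact about all lower semicontinuous functions on $\mathbb R^n$: at a stably unique minimizer, failure of stable growth can be detected on a straight line (Theorem 3.3). This also gives higher-order derivative tests for stably unique minimizers of smooth programs (Theorem 3.4).

Our second main result, Theorem 5.3, allows uniqueness to fail. For a convex polynomial program with a nonempty bounded solution set $S$, it gives weak sharp growth of order $d^\nu$. Here $\nu$ is the number of integers from $\dim S$ to $n-1$ that occur as dimensions of solution sets under arbitrarily small tilts. Thus the order $d^n$ in (1.2) is possible only because small tilts produce solution sets of every dimension $0,\dots,n-1$.

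The closest precedents of (1.3) that we know are Lipschitz results. Single-valued polyhedral multifunctions are Lipschitz on convex sets, by Robinson's theorem [15]. A nearest point mapping that is single-valued on an open set is locally Lipschitz there; see Federer [8]. Uniqueness implies tilt stability for a class of convex matrix problems under nondegeneracy [7].

Several ideas used below have a history. Measuring the flatness of a smooth convex hypersurface along lines goes back to [5, 13]. Proposition 3.2 is a form of the Brøndsted–Rockafellar argument [4]. Section 5 uses facial reduction [3], whose number of steps controls error bounds for convex quadratic and semidefinite systems [17, 18]. Our contribution there is to bound the loss of exponent through the solution sets of tilted problems.

Our results are finite dimensional, and they concern orders rather than moduli. The restrictions on the data matter: (1.3) fails, with exponentially large orders, for locally convex quartic objectives and for second-order cone programs.

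Section 2 collects facts about convex polynomials. Section 3 proves the reduction to lines, and section 4 derives (1.3) and gives the counterexamples. Section 5 treats weak sharp minima.

## 2. Preliminaries.

Convexity of a polynomial always means convexity on the whole space. A polynomial $P$ is *weakly convex* if $P+\sigma\|\cdot\|^2$ is convex for some $\sigma\ge0$. Examples are all quadratics, all convex polynomials, and $\sum_i(\langle a_i,x\rangle^2-b_i)^2$. For a polynomial $g$, define the linear subspace
$$L(g):=\{e:\ g(x+se)=g(x)\ \text{ for all }x\text{ and all }s\in\mathbb R\}.$$
Part (i) of the following lemma is classical.

**LEMMA 2.1.** (i) *If a convex polynomial $g$ is constant on a nondegenerate segment with direction $e$, then $e\in L(g)$.*

(ii) *If a weakly convex polynomial $P$ is affine on one line, then it is affine on every parallel line.*

*Proof.* (i) The polynomial $g$ is constant on the line $a+\mathbb Re$ containing the segment. For every $x$,
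$$g(x+se)\le\tfrac12g(a+2se)+\tfrac12g(2x-a).$$
Hence the convex function $s\mapsto g(x+se)$ is bounded above, and so it is constant.

(ii) Let the line be $a_0+\mathbb Re$ with $\|e\|=1$, and let $\varphi:=P+\sigma\|\cdot\|^2$ be convex. Put
$$\gamma(a):=\lim_{s\to+\infty}s^{-2}\varphi(a+se)\in[0,+\infty].$$
For any $a,b$ and $\theta\in(0,1)$, convexity gives
$$\varphi(b+se)\le\theta\,\varphi\Big(a+\frac s\theta e\Big)+(1-\theta)\,\varphi\Big(\frac{b-\theta a}{1-\theta}\Big).$$
Thus $\gamma(b)\le\gamma(a)/\theta$. Letting $\theta\uparrow1$ and exchanging $a$ and $b$, we see that $\gamma$ is constant. Since $\gamma(a_0)=\sigma$, the polynomial $s\mapsto P(b+se)$ is $o(s^2)$ at infinity for every $b$. It is therefore affine. ∎

We also need a quantitative form of (i). For related estimates on a single convex polynomial, see [19].

**LEMMA 2.2.** *Let $g$ be a convex polynomial of degree at most $d$, and let $\Omega$ be a compact set. There is $c>0$ such that*
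$$\operatorname{dist}(y-x,L(g))^d\le c\max_{z\in[x,y]}|g(z)-g(x)|\quad\forall x,y\in\Omega.$$

*Proof.* We may assume that $t:=\operatorname{dist}(y-x,L(g))>0$. Write $y-x=u+te$, where $u\in L(g)$ and $e$ is a unit vector in $L(g)^\perp$. Then
$$g(x+\theta(y-x))-g(x)=g(x+\theta te)-g(x)=\sum_{i=1}^da_i(x,e)\,t^i\theta^i,$$
with continuous coefficients $a_i$. By Lemma 2.1(i), they do not all vanish. By compactness, $\max_i|a_i(x,e)|$ has a positive lower bound independent of $x$ and $e$.

All norms on the polynomials in $\theta$ of degree at most $d$ are equivalent. Hence the maximum modulus of the sum over $\theta\in[0,1]$ is at least a fixed positive multiple of $\min_{1\le i\le d}t^i$. Since $t\le\operatorname{diam}\Omega$, the assertion follows. ∎

For finitely many subspaces $L_i$ there is $c>0$ such that
$$\operatorname{dist}\Big(u,\bigcap_iL_i\Big)\le c\sum_i\operatorname{dist}(u,L_i)\quad\forall u,\tag{2.1}$$
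because both sides define norms on the quotient by $\bigcap_iL_i$. Finally, we recall a theorem of the alternative [16, Theorem 21.1].

**LEMMA 2.3.** *Let $G_1,\dots,G_m$ be finite convex functions on an affine space $A$. If they are not simultaneously negative at any point of $A$, then $\sum_i\mu_iG_i\ge0$ on $A$ for some nonzero $\mu\in\mathbb R^m_+$.*

## 3. Smooth conjugate functions and flat lines.

Throughout this section, $\bar x$ is a stably unique minimizer of a proper lower semicontinuous function $f$, and $r,\delta,M$ are as in Definition 1.2. As in [20], we use the conjugate function
$$H(v):=\max_{x\in B[\bar x,r]}\big(\langle v,x\rangle-f(x)\big).$$
It is finite and convex, hence continuous.

**PROPOSITION 3.1.** *On $B(0,\delta)$, the mappings $M$ and $f\circ M$ are continuous, and $H$ is differentiable with $\nabla H=M$.*

*Proof.* Let $v_l\to v\in B(0,\delta)$, and let $z$ be a cluster point of $M(v_l)$. Lower semicontinuity gives $\langle v,z\rangle-f(z)\ge\lim H(v_l)=H(v)$, so $z=M(v)$. Thus $M$ is continuous, and so is $f(M(v))=\langle v,M(v)\rangle-H(v)$. Differentiability follows from
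$$\langle w-v,M(v)\rangle\le H(w)-H(v)\le\langle w-v,M(w)\rangle.\qquad∎$$

A segment joining a minimizer to an almost minimizer need not lie in $\operatorname{dom}f$. Nevertheless, each of its points is close to an exact minimizer for a nearby tilt.

**PROPOSITION 3.2.** *Let $\eta>0$, $\|v\|+\eta<\delta$, $x=M(v)$, and $y\in B[\bar x,r]\cap\operatorname{dom}f$. For every $a\in[x,y]$ there is $w\in B[v,\eta]$ such that $z:=M(w)$ satisfies*
$$\eta\|z-a\|+\big(f_v(z)-f_v(x)\big)\le f_v(y)-f_v(x).\tag{3.1}$$

*Proof.* Let $w$ maximize $\langle\cdot,a\rangle-H$ over $B[v,\eta]$, and put $z=M(w)$. By Proposition 3.1, $\langle w'-w,a-z\rangle\le0$ for all $w'\in B[v,\eta]$. Hence
$$\langle w-v,a-z\rangle=\eta\|a-z\|.$$
Write $a=(1-\theta)x+\theta y$ with $\theta\in[0,1]$. Minimality of $z$ gives $f_w(z)\le(1-\theta)f_w(x)+\theta f_w(y)$. Substituting $f_w=f_v-\langle w-v,\cdot\rangle$, we obtain
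$$f_v(z)-f_v(x)+\langle w-v,a-z\rangle\le\theta\big(f_v(y)-f_v(x)\big).$$
This proves (3.1). ∎

Both terms on the left of (3.1) are nonnegative. The bound on $\|z-a\|$ is thus *linear* in the optimality gap, which is why no exponent is lost in the next theorem.

**THEOREM 3.3.** *Let $k\ge1$ be an integer, and suppose that the stably unique minimizer $\bar x$ is not a stable $k$-order sharp minimizer. Let $\operatorname{dom}f=E_1\cup\dots\cup E_N$, where the sets $E_j$ are arbitrary. Then there are an index $j$ and a unit vector $e$ with the following properties.*

(i) *$M(w_l)\in E_j$ for some sequence $w_l\to0$.*

(ii) *If $\varphi:\mathbb R^n\to\mathbb R$ is of class $C^k$ near $\bar x$, $\beta\in\{0,1\}$, and $\varphi=\beta f$ on $E_j$, then*
$$\varphi(\bar x+se)=\beta f(\bar x)+o(|s|^k)\quad\text{as }s\to0.$$

*Proof.* The mapping $M$ is continuous, and (1.1) with $q=k$ and $x_v=M(v)$ fails for every choice of constants. Hence there are $v_l\to0$ and $y_l\to\bar x$ in $B[\bar x,r]$ such that, with $x_l:=M(v_l)$ and $t_l:=\|y_l-x_l\|$,
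$$0\le f_{v_l}(y_l)-f_{v_l}(x_l)<t_l^k/l.$$
In particular, $0<t_l\to0$. Passing to a subsequence, we may assume that $e_l:=(y_l-x_l)/t_l$ converges to a unit vector $e$.

For large $l$, apply Proposition 3.2 with $\eta=l^{-1/2}$ to each of the points
$$a_{l,\theta}:=x_l+\theta t_le_l,\qquad\theta\in\Big\{0,\frac1{kN},\frac2{kN},\dots,1\Big\}.$$
We obtain $w_{l,\theta}\to0$ and $z_{l,\theta}=M(w_{l,\theta})$ such that
$$\|z_{l,\theta}-a_{l,\theta}\|=o(t_l^k),\qquad f(z_{l,\theta})=f(x_l)+\theta t_l\langle v_l,e_l\rangle+o(t_l^k).\tag{3.2}$$
There are $kN+1$ values of $\theta$, so at least $k+1$ of them give points in the same set $E_j$. Along a further subsequence, the index $j$ and these values $\theta_0<\dots<\theta_k$ do not depend on $l$. This proves (i).

Let $\varphi$ and $\beta$ be as in (ii), and put
$$\psi_l(s):=\varphi(x_l+se_l)-\beta\big(f(x_l)+s\langle v_l,e_l\rangle\big),\qquad\psi(s):=\varphi(\bar x+se)-\beta f(\bar x).$$
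Since $\varphi$ is Lipschitz near $\bar x$, (3.2) gives $\psi_l(\theta_it_l)=o(t_l^k)$ for $0\le i\le k$.

Fix $m\in\{0,\dots,k\}$. The divided difference of $\psi_l$ at the nodes $\theta_0t_l,\dots,\theta_mt_l$ is $o(t_l^{k-m})$, so it tends to $0$. It equals $\psi_l^{(m)}(\xi_l)/m!$ for some $\xi_l\in[0,t_l]$. By Proposition 3.1, $(x_l,f(x_l))\to(\bar x,f(\bar x))$, and hence $\psi_l^{(m)}(\xi_l)\to\psi^{(m)}(0)$. Thus $\psi^{(m)}(0)=0$ for $0\le m\le k$, which proves (ii). ∎

As a first application we obtain derivative tests of every integer order. A $C^k$ function $\varphi$ is called *$k$-flat along $e$* if
$$\nabla^m\varphi(\bar x)(e,\dots,e)=0\quad(1\le m\le k).$$

**THEOREM 3.4.** *Let $k\ge1$ be an integer and let $f=f_0+\iota_C$, where $C$ is given by finitely many constraints $g_i\le0$, $h_j=0$, and all data are of class $C^k$. Let $\bar x$ be a stably unique minimizer of $f$.*

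(i) *Assume the Mangasarian–Fromovitz constraint qualification at $\bar x$. Suppose that for each Lagrange multiplier $(\lambda,\mu)$ there is no $e\ne0$ along which $f_0$, all $h_j$, and all $g_i$ with $\lambda_i>0$ are $k$-flat. Then $\bar x$ is a stable $k$-order sharp minimizer.*

(ii) *Assume instead that there are no inequality constraints, and consider the following statements:*

(a) *there is no $e\ne0$ along which $f_0$ and all $h_j$ are $k$-flat;*

(b) *$\bar x$ is a stable $k$-order sharp minimizer;*

(c) *$\bar x$ is a $k$-order sharp minimizer.*

*Then* (a)⇒(b)⇒(c). *All three are equivalent if $\operatorname{dist}(x,C)\le\tau\sum_j|h_j(x)|$ near $\bar x$ for some $\tau>0$.*

*Proof.* (i) Suppose that the conclusion fails. Partition $C$ according to the set of active inequalities and apply Theorem 3.3. We obtain an index set $I$ and a unit vector $e$ along which $f_0$, all $h_j$, and all $g_i$ with $i\in I$ are $k$-flat. We also obtain $w_l\to0$ such that $M(w_l)$ has active set $I$.

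For large $l$, the point $M(w_l)$ is a local minimizer of $f_{w_l}$. Its normalized Fritz John multipliers have a cluster point, which is a Fritz John multiplier at $\bar x$ with inequality part supported in $I$. By the constraint qualification, its objective component is positive. Rescaling gives a Lagrange multiplier that contradicts the hypothesis.

(ii) Theorem 3.3 with $N=1$ gives (a)⇒(b), and (b)⇒(c) is the case $v=0$ of (1.1). Suppose that the error bound holds and that $e$ violates (a). Then there are points $x(s)=\bar x+se+o(|s|^k)$ in $C$. They satisfy $f_0(x(s))-f_0(\bar x)=o(|s|^k)$, so (c) fails. ∎

*Remark.* Stable uniqueness cannot itself be read from the derivatives at $\bar x$. The functions $x_1^2+x_2^4$ and $x_1^2+x_2^4-x_2^2e^{-1/x_1^2}$ (extended smoothly to $x_1=0$) have the same Taylor series at $0$. The origin is stably unique for the first. For the second, a unique minimizer for a small tilt $(t,0)$, $t\ne0$, would have $x_2=0$ by symmetry and $x_1\ne0$ by stationarity. The second derivative in $x_2$ is negative at such points, so the origin is not stably unique.

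## 4. Stable uniqueness and Hölder tilt-stable minima.

For polynomial data, the line given by Theorem 3.3 is exactly flat. It may be infeasible because of inequality constraints. In that case we use Lemma 2.1 to move it to a nearby tilted minimizer, where a piece of it is feasible.

**Definition 4.1.** *A function $P+\iota_C$ is a basic function of degree $d$ if it has one of the following forms, all polynomials being of degree at most $d$.*

(A) *There are convex polynomials $g_1,\dots,g_m$ such that membership of $x$ in $C$ depends only on $(\operatorname{sign}g_i(x))_i\in\{-1,0,1\}^m$. The function $P$ is a weakly convex polynomial or the maximum of finitely many convex polynomials.*

(B) *$C$ is the common zero set of finitely many arbitrary polynomials, and $P$ is an arbitrary polynomial.*

Form (A) allows convex, reverse convex, and equality constraints, as well as disjunctions. Finite minima of basic functions also cover bounded integer variables and sparsity penalties.

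**THEOREM 4.2.** *Let $d\ge2$, and let $f$ be a proper lower semicontinuous function that is the minimum of finitely many basic functions of degree $d$. For $\bar x\in\operatorname{dom}f$, the following are equivalent:*

(i) *$\bar x$ is a stably unique minimizer of $f$.*

(ii) *$\bar x$ is a stable $d$-order sharp minimizer of $f$.*

(iii) *$\bar x$ is a tilt-stable $\frac1{d-1}$-order minimizer of $f$.*

*Proof.* Theorem I gives (ii)⇔(iii). If (ii) holds, adding two instances of (1.1) yields
$$2\kappa\|x_v-x_w\|^d\le\langle v-w,x_v-x_w\rangle.\tag{4.1}$$
Hence $x_v\to\bar x$ as $v\to0$. For small $v$, the point $x_v$ is then the only minimizer of $f_v$ over $B[\bar x,r/2]$. Thus (ii)⇒(i).

Now suppose that (i) holds and (ii) fails. For each basic function $P+\iota_C$ in the representation of $f$, consider the set
$$\{x\in C:\ f(x)=P(x)\}.$$
In case (A), subdivide this set according to the sign vector of $(g_i)_i$. If $P=\max_jP_j$, subdivide it further according to the set of indices attaining the maximum. This gives a finite cover of $\operatorname{dom}f$.

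Apply Theorem 3.3 with $k=d$. Let $E$ be the resulting member of the cover, $P+\iota_C$ its basic function, and $e$ the resulting unit vector. A univariate polynomial of degree at most $d$ that is $o(|s|^d)$ at $0$ vanishes identically. Therefore every polynomial $\varphi$ of degree at most $d$ satisfies
$$\begin{aligned}\varphi=0\text{ on }E&\ \Longrightarrow\ \varphi=0\text{ on }\bar x+\mathbb Re,\\ \varphi=f\text{ on }E&\ \Longrightarrow\ \varphi=f(\bar x)\text{ on }\bar x+\mathbb Re.\end{aligned}\tag{4.2}$$

In case (B), it follows that $\bar x+\mathbb Re\subset C$ and that $f\le P=f(\bar x)$ on this line. This contradicts uniqueness for the zero tilt.

In case (A), use Theorem 3.3(i) to choose $w\in B(0,\delta)$ with $z:=M(w)\in E\cap B(\bar x,r)$. If $g_i(z)=0$, then $g_i$ vanishes on $E$, so $e\in L(g_i)$ by (4.2) and Lemma 2.1(i). The other $g_i$ keep their signs near $z$. Consequently $z+se\in C$ for small $|s|$.

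Next we show that $s\mapsto P(z+se)$ is affine near $0$. If $P$ is a weakly convex polynomial, this follows from (4.2) and Lemma 2.1(ii). If $P=\max_jP_j$, each $P_j$ attaining the maximum at $z$ equals $f$ on $E$, so $e\in L(P_j)$ by (4.2) and Lemma 2.1(i). The other $P_j$ remain smaller near $z$, and hence $P(z+se)$ is constant for small $|s|$.

Since $f\le P$ on $C$ and $f(z)=P(z)$, there is $\gamma\in\mathbb R$ such that
$$f_w(z+se)\le f_w(z)+\gamma s\quad\text{for small }|s|.$$
Choose a small $s\ne0$ with $\gamma s\le0$. Then $z+se$ is a second minimizer of $f_w$ over $B[\bar x,r]$, contrary to (i). ∎

For even $d$, the function $x^d$ on $\mathbb R$ shows that the orders in Theorem 4.2 are optimal. In the convex case, Theorems 4.2 and I give the following.

**COROLLARY 4.3.** *Let $f=\max_jP_j+\iota_C$ with $C=\{x:g_i(x)\le0\ \forall i\}$, where $P_j$ and $g_i$ are finitely many convex polynomials of degree at most $d$, $d\ge2$. Let $\bar x$ minimize $f$. Then $\partial f$ is $\frac1{d-1}$-order strongly metrically regular at $\bar x$ for $0$ if and only if $\bar x$ is stably unique.*

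For $d=2$, inequality (4.1) shows that the Lipschitz requirement in the definition of tilt stability is automatic.

**COROLLARY 4.4.** *Let $Q$ be a possibly indefinite quadratic function, and let*
$$C=\{x:\ \alpha_i\le g_i(x)\le\beta_i,\ 1\le i\le m\},$$
*where the $g_i$ are convex quadratic or affine functions and infinite bounds are allowed. Then $\bar x$ is a tilt-stable local minimizer of $Q+\iota_C$ in the sense of* [14] *if and only if it is stably unique.*

The next two examples mark the limits of Theorem 4.2. In both, $n\ge2$ and
$$C_n:=\{x\in\mathbb R^n:\ x_i^2\le x_{i+1},\ 1\le i<n\},\qquad x(s):=(s,s^2,\dots,s^{2^{n-1}})\in C_n.$$
The origin is the only point of $C_n$ with $x_n=0$.

*Example 4.5 (local convexity of the objective is not enough).* Write $x=(x',x_n)$ and let $P(x)=x_n^2(1+\|x'\|^2)$. Then
$$\begin{aligned}\nabla^2P(x)(u,u)&=2(1+\|x'\|^2)u_n^2+8x_nu_n\langle x',u'\rangle+2x_n^2\|u'\|^2\\&\ge(2-4\|x'\|)\big(u_n^2+x_n^2\|u'\|^2\big).\end{aligned}$$
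Thus $P$ is convex on $B[0,\frac14]$ and strictly convex on $C_n\cap B[0,\frac14]$. Hence $0$ is a stably unique minimizer of $P+\iota_{C_n}$. Since $P(x(s))\sim s^{2^n}$, it is not a $q$-order sharp minimizer for any $q<2^n$.

*Example 4.6 (convexity of the feasible set is not enough).* In the variables $(x,t)\in\mathbb R^n\times\mathbb R^n$, minimize $\sum_it_i$ subject to
$$x\in C_n,\qquad t_i\ge0,\quad1+x_i\ge0,\quad x_n^2\le t_i(1+x_i)\quad(1\le i\le n).$$
This is a second-order cone program whose unique solution is the origin. Near the origin, its feasible set is described by $2n-1$ quadratic inequalities with linearly independent gradients.

For a small tilt, every minimizer over $B[0,\frac12]$ lies in the interior of that ball. Therefore it satisfies $t_i=\varphi_i(x):=x_n^2/(1+x_i)$. We have
$$\nabla^2\varphi_i(x)(u,u)=\frac2{1+x_i}\Big(u_n-\frac{x_nu_i}{1+x_i}\Big)^2.$$
If all these numbers vanish, the case $i=n$ gives $u_n=0$, and the other cases give $x_nu_i=0$. So every combination of the $\varphi_i$ with positive coefficients is strictly convex on $C_n\cap B[0,\frac12]$. It follows that the origin is stably unique.

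At $x=x(s)$, $t_i=\varphi_i(x(s))$, the objective is asymptotic to $ns^{2^n}$. Again no order of growth below $2^n$ is possible.

## 5. Hölder weak sharp minima and dimensions of solution sets.

In this section,
$$f=\max_jP_j+\iota_C,\qquad C=\{x:\ g_i(x)\le0\ \forall i\},\tag{5.1}$$
where $P_j$ and $g_i$ are finitely many convex polynomials on $\mathbb R^n$ of degree at most $d$, $d\ge2$. Let $S(v)$ be the set of global minimizers of $f_v$, and assume that $S:=S(0)$ is nonempty and bounded. Define
$$D:=\{k\in\mathbb Z:\ \dim S\le k\le n-1,\ \ \dim S(v_l)=k\text{ for some sequence }v_l\to0\}.$$
The constant sequence $v_l=0$ is allowed. Let $\nu$ be the number of elements of $D$.

We work with the epigraph of $f$, which has the form
$$K=\{z\in\mathbb R^{n+1}:\ G_i(z)\le0,\ 1\le i\le m\}$$
with convex polynomials $G_i$ of degree at most $d$. Let $F(c)$ be the set of minimizers of $\langle c,\cdot\rangle$ over $K$, and put $\bar c:=(0,1)$. Every $c$ near $\bar c$ is a positive multiple of $(-v,1)$ for a small $v$. In that case $F(c)$ is the graph of an affine function over $S(v)$, so $\dim F(c)=\dim S(v)$.

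For $z\in K$, set
$$I(z):=\{i:\ G_i(z)=0\},\qquad W(z):=\bigcap_{i\in I(z)}L(G_i).$$
Only finitely many subspaces $W(z)$ occur.

**LEMMA 5.1.** *Let $z\in K$. Then $e\in W(z)$ if and only if $z\pm se\in K$ for some $s>0$. Consequently $c\perp W(z)$ whenever $z\in F(c)$. If $z$ lies in the relative interior of $F(c)$, then $z+W(z)$ is the affine hull of $F(c)$.*

*Proof.* If $e\in W(z)$, a small move along $\pm e$ preserves all constraints. Conversely, let $z\pm se\in K$ and $i\in I(z)$. The convex function $G_i$ is nonpositive on $[z-se,z+se]$ and vanishes at the midpoint. It therefore vanishes on the whole segment, and $e\in L(G_i)$ by Lemma 2.1(i). The remaining assertions follow from this description of $W(z)$. ∎

The next lemma is a variant of Asplund's theorem on $k$-exposed points [1], with control of the exposing functional.

**LEMMA 5.2.** *If $z\in F(c)$, then there are vectors $c'$ arbitrarily close to $c$ such that $\dim F(c')=\dim W(z)$.*

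*Proof.* Translate so that $z=0$, and write $W=W(z)$. The convex set $K_0:=\{y:G_i(y)\le0,\ i\in I(z)\}$ contains $K$ and is invariant under translations from $W$. It coincides with $K$ on some ball $B[0,2\rho]$. Put
$$T:=K_0\cap W^\perp\cap B[0,\rho],\qquad T_\rho:=\{y\in T:\|y\|=\rho\}.$$
By Lemma 5.1, $0$ is an extreme point of $T$. Hence it does not belong to the compact convex hull of $T_\rho$, and some $u\in W^\perp$ is positive on $T_\rho$. (If $T_\rho$ is empty, take $u=0$.) Since $c\in W^\perp$ is nonnegative on $T$, the functional $c+\tau u$ is positive on $T_\rho$ for every $\tau>0$.

The support function of $T$ is differentiable almost everywhere in $W^\perp$. So we can choose $c'\in W^\perp$, arbitrarily close to $c$, that is positive on $T_\rho$ and has a unique minimizer $y'$ over $T$. As $0\in T$, we have $\|y'\|<\rho$. By convexity, $y'$ is the unique minimizer over $K_0\cap W^\perp$. Therefore $F(c')=K\cap(y'+W)$, and this set contains a neighborhood of $y'$ in $y'+W$. ∎

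**THEOREM 5.3.** *Let $f$ be as in* (5.1), *with nonempty bounded solution set $S$. For every bounded set $\Omega\subset\mathbb R^n$ there is $\kappa>0$ such that*
$$\kappa\operatorname{dist}(x,S)^{d^\nu}\le f(x)-\min f\quad\forall x\in\Omega.\tag{5.2}$$
*In particular, if small tilts never increase the dimension of the solution set, then* (5.2) *holds with $d$ in place of $d^\nu$.*

*Proof.* Assume that $\min f=0$, and write $F:=F(\bar c)=S\times\{0\}$. If (5.2) fails, there are $x_k\in\Omega$ such that $\varepsilon_k:=f(x_k)$ satisfies
$$0<\varepsilon_k\to0,\qquad\operatorname{dist}(x_k,S)^{d^\nu}/\varepsilon_k\to\infty.\tag{5.3}$$
We pass to subsequences without relabeling. Thus $b_k:=(x_k,\varepsilon_k)\in K$ converges to some $b\in F$. Choose $a$ in the relative interior of $F$. Then $\bar z:=(a+b)/2$ also lies in that relative interior.

Call a subspace $W$ *attained* if there are $z_l\to\bar z$ and $c_l\to\bar c$ with $z_l\in F(c_l)$ and $W(z_l)=W$. For such a sequence, $I(z_l)\subset I(\bar z)$ eventually. Lemmas 5.1 and 5.2 therefore give
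$$W(\bar z)\subset W\subset\bar c^{\perp},\qquad K\cap(\bar z+W)=F,\qquad\dim W\in D\cup\{n\}.\tag{5.4}$$

*Step 1. Some attained subspace $W$ satisfies $\operatorname{dist}(b_k,\bar z+W)=O(\varepsilon_k^{1/d})$.*

Put $m_k:=(a+b_k)/2\in K$. We may assume that there is an index set $I$ such that $-G_i(m_k)/\varepsilon_k$ is bounded for $i\in I$ and tends to $+\infty$ for $i\notin I$. Define
$$\rho_k:=\min\big(\{1\}\cup\{-G_i(m_k):i\notin I\}\big),\qquad\eta_k:=(\varepsilon_k/\rho_k)^{1/2}\to0.$$
Let $z_k$ minimize $\langle\bar c,z\rangle+\eta_k\|z-m_k\|$ over $K$. A minimizer exists because $\bar c$ is nonnegative on $K$. By the convex sum rule, $z_k\in F(c_k)$ for some $c_k\in B[\bar c,\eta_k]$. Comparison with $m_k$ gives
$$\|z_k-m_k\|\le\varepsilon_k/\eta_k=\eta_k\rho_k=o(\rho_k).$$
Hence $z_k\to\bar z$, and $I(z_k)\subset I$ for large $k$. Along a subsequence, $W(z_k)$ is a fixed attained subspace $W\supset\bigcap_{i\in I}L(G_i)$.

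Let $i\in I$. The convex function $G_i$ is nonpositive on $[a,b_k]$, so its values there lie in $[2G_i(m_k),0]$. Thus $|G_i|=O(\varepsilon_k)$ on this segment. Lemma 2.2 and (2.1) give $\operatorname{dist}(b_k-a,W)=O(\varepsilon_k^{1/d})$. Since $a\in\bar z+W$ by (5.4), the claim follows.

*Step 2. Let $W$ be attained and $\operatorname{dist}(b_k,\bar z+W)=O(\alpha_k)$, where $0<\alpha_k\to0$. Then either $\operatorname{dist}(b_k,F)=O(\alpha_k)$, or some attained subspace $W^+\subsetneq W$ satisfies $\operatorname{dist}(b_k,\bar z+W^+)=O(\alpha_k^{1/d})$.*

Let $A:=\bar z+W$, and let $b_k'$ be the projection of $b_k$ onto $A$. Local Lipschitz continuity and convexity give a constant $\gamma$ such that
$$G_i\le\gamma\alpha_k\quad\text{on }[\bar z,b_k']\quad(1\le i\le m).\tag{5.5}$$
Put $J:=\{i:W\not\subset L(G_i)\}$. The functions $G_i$ with $i\notin J$ are constant and nonpositive on $A$.

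Consider the vectors $\mu\in\mathbb R^J_+$ for which
$$\sum_{i\in J}\mu_iG_i\ge0\quad\text{on }A.\tag{5.6}$$
They form a convex cone, so we may fix one whose support $J'$ contains all the other supports. By Lemma 2.3, the relatively open set
$$U:=\{u\in A:\ G_i(u)<0\ \ \forall i\in J\setminus J'\}$$
is nonempty.

Suppose first that $J'=\emptyset$, and fix $u\in U$. By (5.5) and convexity, the point $b_k'+\gamma'\alpha_k(u-b_k')$ belongs to $K\cap A=F$ for a suitable constant $\gamma'$ and all large $k$. This is the first alternative.

Now suppose that $J'\ne\emptyset$, and put
$$W':=W\cap\bigcap_{i\in J'}L(G_i)\subsetneq W.$$
By (5.5) and (5.6), $|G_i|=O(\alpha_k)$ on $[\bar z,b_k']$ for each $i\in J'$. Lemma 2.2 and (2.1) yield
$$\operatorname{dist}(b_k,\bar z+W')=O(\alpha_k^{1/d}).$$
It remains to find an attained subspace $W^+$ with $W'\subset W^+\subsetneq W$.

Choose $u\in U$ such that $e:=u-\bar z\notin W'$. Then
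$$\max_{i\in J'}G_i(\bar z+se)>0\quad\forall s>0.\tag{5.7}$$
Indeed, otherwise all $G_i$ with $i\in J'$ would be nonpositive on a segment $[\bar z,\bar z+se]$. By (5.6) they would vanish there, and Lemma 2.1(i) would give $e\in W'$.

Let $z_l$ and $c_l$ be sequences showing that $W$ is attained. Since $W(z_l)=W$, we have $G_i(z_l)<0$ for all $i\in J$. For large $l$, the constraints behave as follows on the segment $[z_l,z_l+e]$:

- For $i\notin J$, the function $G_i$ is constant, because $e\in W$.
- For $i\in J\setminus J'$, it is negative at both ends, because $z_l+e\to u$. Hence it is negative throughout.
- By (5.7), the function $s\mapsto\max_{i\in J'}G_i(z_l+se)$ has a first zero $s_l>0$, and $s_l\to0$.

Thus $z_l^+:=z_l+s_le$ lies in $K$ and converges to $\bar z$. It belongs to $F(c_l)$, since $c_l\perp W$. Its active set is the union of $I(z_l)$ and a nonempty subset of $J'$, so $W'\subset W(z_l^+)\subsetneq W$. A subsequence on which $W(z_l^+)$ is constant provides $W^+$.

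*Step 3.* Start with the subspace from Step 1. If its dimension is $n$, then it equals $\bar c^\perp$, and the estimate of Step 1 improves to $\operatorname{dist}(b_k,\bar z+W)=\varepsilon_k$. Now apply Step 2 repeatedly. The dimensions strictly decrease, so the first alternative eventually occurs.

In this process the exponent of $\varepsilon_k$ is divided by $d$ once for each subspace of dimension less than $n$. By (5.4), these dimensions are distinct elements of $D$. Therefore
$$\operatorname{dist}(x_k,S)\le\operatorname{dist}(b_k,F)=O\big(\varepsilon_k^{1/d^\nu}\big),$$
which contradicts (5.3). The last assertion of the theorem holds because $\nu\le1$ in that case. ∎

*Example 5.4 (optimality).* Let $d$ be even and $1\le m\le n$. Minimize
$$x_m^d+\sum_{i>m}|x_i|\quad\text{subject to}\quad x_i^d\le x_{i+1}\quad(1\le i<m).$$
This problem has the form (5.1), with $S=\{0\}$. For small $v$, the coordinates $x_i$ with $i>m$ vanish on $S(v)$, and $x_m$ is constant there by strict convexity. Hence $\dim S(v)\le m-1$ and $\nu\le m$.

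The feasible curve $(s,s^d,\dots,s^{d^{m-1}},0,\dots,0)$ excludes every order of growth below $d^m$. By Theorem 5.3, $\nu=m$. So the order $d^\nu$ cannot be lowered for any $\nu\in\{1,\dots,n\}$.

Even the trivial estimate $\nu\le n-\dim S$ is informative.

**COROLLARY 5.5.** *Let $g_1,\dots,g_m$ be convex polynomials on $\mathbb R^n$ of degree at most $d$, $d\ge2$, and let $C=\{x:g_i(x)\le0\ \forall i\}$ be nonempty. For every bounded set $\Omega$ there is $c>0$ such that*
$$\operatorname{dist}(x,C)^{d^{\,n-\dim C}}\le c\max\{0,g_1(x),\dots,g_m(x)\}\quad\forall x\in\Omega.$$

*Proof.* Choose a compact box $R\supset\Omega$ whose interior meets $C$. Apply Theorem 5.3 to $\max\{0,g_1,\dots,g_m\}+\iota_R$. Its solution set $C\cap R$ has dimension $\dim C$, so $\nu\le n-\dim C$. Finally, $\operatorname{dist}(x,C)\le\operatorname{dist}(x,C\cap R)$, and these distances are bounded on $\Omega$. ∎

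The order in Corollary 5.5 is at most $d^n$. For comparison, the order obtained in [2] is
$$\min\Big\{\frac{(2d-1)^n+1}2,\ \binom{n-1}{\lfloor(n-1)/2\rfloor}d^n\Big\}.$$
For even $d$, the constraints of (1.2) together with $x_n^d\le0$ show that $d^n$ is the exact worst case.
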